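\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\qed}{\hfill$\diamond$}
\newcommand{\pf}{{\bf Proof: }}
\newcommand{\dn}{{\downarrow}}
\newcommand{\up}{{\uparrow}}

\begin{document}

\title{NP-completeness for Lattice Polymorphisms \\ and \\ the Limits of Min-Max Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Min-Max ordering of a digraph is a chain on its vertices whose meet and join are polymorphisms. Hell and Rafiey showed that its existence can be decided in polynomial time. We prove that, unless P = NP, this does not extend even to lattices of width two. It is NP-hard to distinguish digraphs preserved by a distributive lattice of width at most two from digraphs with no lattice polymorphisms at all.

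For reflexive graphs and for bigraphs, the existence of lattice polymorphisms can be decided in polynomial time if there are no twins, and is NP-complete if there is exactly one pair of twins. When twins are unrestricted, the distributive version is also NP-complete. Unless P = NP, this refutes a conjecture of Siggers.
\end{abstract}

\section{Introduction}

A {\em lattice ordering} of a digraph $H$ is a lattice order on $V(H)$ such that, for any two arcs $uv$ and $u'v'$, both $(u\wedge u')(v\wedge v')$ and $(u\vee u')(v\vee v')$ are arcs. The operations $\wedge,\vee$ are then called {\em lattice polymorphisms} of $H$. They are {\em conservative}, i.e., always return one of their arguments, exactly when the lattice is a chain, and in this case the ordering is a {\em Min-Max ordering}.

Hell and Rafiey \cite{hr} proved that $H$ has a Min-Max ordering if and only if it has neither a symmetrically invertible pair nor an induced oriented cycle of net length greater than one. This duality gives a polynomial time recognition algorithm, and an extension of it gives their dichotomy for minimum cost homomorphisms. They present it as a characterization of the digraphs with conservative lattice polymorphisms, and we ask how far conservativity can be relaxed. General lattice polymorphisms have their own role in constraint satisfaction, since up to homomorphic equivalence they describe the structures with caterpillar duality \cite{cdk}.

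The closest earlier work is that of Siggers \cite{sig} on reflexive graphs, where Min-Max orderings define the proper interval graphs \cite{ghry}. Two vertices are {\em twins} if they have the same in-neighbours and the same out-neighbours. Siggers gave a polynomial time algorithm to decide whether a twin-free reflexive graph has a distributive lattice ordering. He conjectured that there is such an algorithm for all reflexive graphs (Conjecture 6.13 in the arXiv version of \cite{sig}). He also found a graph that has lattice orderings but no distributive one.

For relational structures with several relations, Chen and Larose \cite{cl} proved that detecting semilattice polymorphisms, conservative or not, is NP-complete. Hardness of this kind need not pass to digraphs, for which conservative semilattice polymorphisms can be detected in polynomial time \cite{biarc}.

We show that recognition becomes hard as soon as the lattice may have width two, even if every vertex must be comparable with all but two others. The negative instances of our reduction have no lattice ordering of any kind. Hence the same reduction applies to arbitrary lattices, to distributive lattices, and to every other non-trivial variety.

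We then turn to reflexive graphs and bigraphs. Twins are irrelevant for Min-Max orderings, but they govern the complexity of finding lattice orderings. We give a polynomial time algorithm for the twin-free case, with no assumption of distributivity, and we prove NP-completeness when there is a single pair of twins. Finally, with no restriction on twins, we prove that the distributive problem is NP-complete for both classes. Thus the conjecture of Siggers is equivalent to P = NP.

\section{Lattice Orderings}

All digraphs and lattices are finite. A {\em reflexive graph} is a symmetric digraph with a loop at each vertex. A {\em bigraph} is a digraph whose vertices are divided into two sets $X,Y$ with all arcs going from $X$ to $Y$. A digraph is {\em balanced} if its vertices can be arranged in levels so that each arc goes from one level to the next. We write $N^+$ and $N^-$ for out- and in-neighbourhoods.

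An {\em ideal} of a lattice is a set $\dn t=\{x:x\le t\}$, and a {\em filter} is a set $\up s=\{x:x\ge s\}$. We count the empty set as a sublattice. The {\em width} is the size of a largest antichain. The {\em sum} of a sequence of lattices places each of them entirely below the next. Note that every lattice with at most three elements is a chain.

Let ${\bf n}$ denote the $n$-element chain. A {\em tower} is a lattice obtained from a sequence of copies of ${\bf 1}$, ${\bf 2}$, ${\bf 2}\times{\bf 2}$ and ${\bf 2}\times{\bf 3}$ by identifying the top of each with the bottom of the next. A sum of towers is a tower. A tower is a sublattice of a product of two chains, its width is at most two, and each of its elements is incomparable with at most two others.

We can now state the results.

\begin{theorem}\label{main}
It is NP-hard to distinguish digraphs having a lattice ordering that is a tower from digraphs having no lattice ordering. This holds for balanced digraphs with all in- and out-degrees at most four.
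\end{theorem}

\begin{corollary}
For every class $\cal K$ of lattices containing the towers, it is NP-hard to decide whether a digraph has a lattice ordering in $\cal K$. The problem is NP-complete when $\cal K$ consists of all lattices, of the modular lattices, of the distributive lattices, or of the lattices of width at most $w$, for any fixed $w\ge2$.
\end{corollary}

The case $w=1$ is polynomial by \cite{hr}. Unless NP = coNP, none of the problems in the corollary has a duality theorem with obstructions that can be verified in polynomial time.

\begin{theorem}\label{twin}
For reflexive graphs, and also for bigraphs, the existence of a lattice ordering is
\begin{enumerate}
\item decidable in polynomial time on inputs without twins, and
\item NP-complete on inputs with exactly one pair of twins.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{dist}
For reflexive graphs, and also for bigraphs, it is NP-hard to distinguish inputs having a distributive lattice ordering from inputs having no modular lattice ordering. In particular, the existence of a distributive lattice ordering is NP-complete.
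\end{theorem}

Membership in NP is clear wherever it is claimed, as the ordering is a certificate. All the proofs use the following simple observation; compare Fact 2.1 of \cite{sig}.

\begin{lemma}\label{convex}
In a lattice ordering of $H$, the set $N^+(S)$ is a sublattice for every sublattice $S$. If $a\le z\le b$ with $a,b\in N^+(v)$, and $z$ has an in-neighbour, then $z\in N^+(v)$. The same holds with `in' and `out' exchanged.
\end{lemma}

\pf The first claim is immediate. If $wz$ is an arc, then there is an arc from $(w\vee v)\wedge v=v$ to $(z\vee a)\wedge b=z$. \qed

\section{The Algorithm for Twin-Free Graphs}

We prove the first part of Theorem \ref{twin}. In this section $N(v)$ is the set of neighbours of $v$, regardless of direction. A component of a reflexive graph has one {\em side}, its vertex set, which is {\em opposite} to itself. A component of a bigraph, other than an isolated vertex, has two sides, opposite to each other. A {\em solution} for a component consists of a lattice order on each side, such that the adjacent pairs form a sublattice of the product of a side and its opposite.

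Each side arises from a single vertex by repeatedly taking neighbourhoods, so a lattice ordering induces a solution for each component. Conversely, the sum of the solutions, taken component by component and followed by any isolated vertices, is a lattice ordering. We may therefore assume that the input is connected and twin-free and has an arc. Let $V$ be its vertex set.

As in \cite{sig}, we try all choices of the least and greatest elements of the sides. For each choice we run the procedure below, abandon it if a step fails, and test its output. Thus it is enough to find some solution, assuming that there is an unknown solution $\le$ with the chosen extreme elements.

By Lemma \ref{convex}, each $N(v)$ is an interval $[\ell(v),h(v)]$ of the opposite side. For $v,w$ on opposite sides,
\begin{equation}\label{adj}
\ell(v)\le w \iff v\le h(w).
\end{equation}
Indeed, if $\ell(v)\le w$, then the join of the adjacent pairs $(v,\ell(v))$ and $(h(w),w)$ shows that $v\vee h(w)\in N(w)$. The converse is dual. This is the familiar description of lattice tolerances by adjoint maps, cf.\ \cite{hm}. It follows from (\ref{adj}) that $\ell$ and $h$ are monotone, that $\ell$ preserves joins and least elements, that $\ell h(w)\le w$, and that $\ell h\ell=\ell$. Moreover,
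\begin{equation}\label{edge}
w\in N(v) \iff \ell(v)\le w \mbox{ and } \ell(w)\le v,
\end{equation}
and in particular $\ell^2(v)\le v$.

\begin{lemma}\label{ell}
The map $\ell$, and the order $\le$ on $\ell(V)$, can be computed in polynomial time.
\end{lemma}

\pf Let $V_k$ be the set of vertices within distance $k$ of a least element. The sequence $v,\ell(v),\ell^2(v),\dots$ is a walk, and every walk $v=v_0,v_1,\dots$ has $\ell^i(v)\le v_i$. Thus $v\in V_k$ if and only if $\ell^k(v)$ is a least element. It follows that $V_k$ is closed downwards, and that $v\in V_{k+1}$ if and only if $\ell(v)\in V_k$.

We compute $\ell$ on $V_k$, and the order on $\ell(V_k)$, by induction on $k$. The case $k=0$ is trivial. Given $v\in V_{k+1}$, let $W$ consist of those $w\in N(v)\cap V_k$ for which $\ell(w)$ is least. By monotonicity, $\ell(v)\in W$, and $N(\ell(v))\subseteq N(w)$ for all $w\in W$. As there are no twins, $\ell(v)$ is the unique vertex of smallest degree in $W$.

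Now let $P=\ell(V_{k+1})=\ell(V)\cap V_k$. For $p,q\in P$, write $p\to q$ if $q$ has a neighbour $v\in V_{k+1}$ with $\ell(v)=p$. This relation is known, and it implies $p\le q$. It remains to show that $p\to q$ whenever $q$ covers $p$ in $P$, for then the order on $P$ is generated by $\to$.

The element $p\vee\ell^2(q)$ lies in $\ell(V)$ and between $p$ and $q$. Hence it is in $P$, and equals $p$ or $q$. If it were $q$, repeated substitution would give $q=p\vee\ell^{2i}(q)$ for all $i$, and so $q=p$ by connectivity. Thus $\ell^2(q)\le p$. The vertex $v=h(p)$ now satisfies $\ell(q)\le v$ and $\ell(v)=p\le q$. Therefore $v\in V_{k+1}$, and $v$ is adjacent to $q$ by (\ref{edge}). \qed

\medskip

Dually, we compute $h$ and the order on $h(V)$. Call the relations $s\le x$ with $s\in\ell(V)$, and $x\le t$ with $t\in h(V)$, {\em basic}. We can list all basic relations, since $s\le x$ is equivalent to $s\le\ell h(x)$, and $x\le t$ to $h\ell(x)\le t$.

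On each side we maintain a partial order $\preceq$ contained in $\le$. Initially it is generated by the basic relations, so it has a least and a greatest element. Suppose that $x,y$ have no least upper bound in $\preceq$. Let $U$ be the set of their common upper bounds in $\preceq$, and let $z$ be the meet of $U$ in the unknown lattice $\le$. Then $x,y\le z$. For $s\in\ell(V)$, we have $s\le z$ if and only if $s\le u$ for all $u\in U$. For $t\in h(V)$, we have $z\le t$ if and only if $x,y\le t$, because the latter condition puts $t$ in $U$. Hence we can compute
$$N(z)=\{w:\ell(w)\le z\le h(w)\},$$
and, as there are no twins, we can identify $z$. We add the relations $x,y\preceq z$ and $z\preceq u$, $u\in U$, and take the transitive closure. At least one of these relations is new.

After at most $|V|^2$ such steps, $\preceq$ is a lattice order on each side. It has the same basic relations as $\le$, so (\ref{adj}) and (\ref{edge}) hold for $\preceq$. By (\ref{adj}), the map $\ell$ is monotone and preserves joins with respect to $\preceq$. By (\ref{edge}), the adjacent pairs are then closed under joins and meets. Thus $\preceq$ is a solution, which proves the first part of Theorem \ref{twin}.

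\section{Orderings of Width Two}

We prove Theorem \ref{main} by way of a selection problem. A {\em board} is a finite set of points of $\mathbb Z^2$, called {\em cells}, partitioned into {\em items}. Two cells {\em conflict} if they have the form $(x,y),(x,y+1)$. We require the following.
\begin{itemize}
\item Each item consists of two or three cells in one row, with no cell of another item between them.
\item Each item has a {\em front}, either its upper or its lower side, on which all of its cells have conflicts.
\item An item with three cells has no conflicts on its other side.
\end{itemize}
The board is {\em solvable} if one cell can be selected from each item so that no two selected cells conflict.

\begin{lemma}\label{board}
It is NP-hard to decide whether a board is solvable.
\end{lemma}

\pf De Berg and Khosravi \cite{bk} proved that satisfiability is NP-complete for formulas of the following kind. Each clause has at most three literals, all positive or all negative. The formula is given with a drawing without crossings, in which the variables are segments of the horizontal axis, the positive clauses are horizontal segments above it, the negative clauses are horizontal segments below it, and vertical {\em legs} join each clause to its variables.

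By doubling legs, we may give each clause exactly three. Number the positive clauses $3,4,\dots$ and the negative clauses $-3,-4,\dots$, in order of distance from the axis. If a leg of one clause lies between two legs of another on the same side, then the first clause has the number of smaller absolute value.

Going through the variables from left to right, list for each variable its positive legs from left to right, then an extra entry called its {\em pivot}, and then its negative legs from left to right. The $j$-th entry of the whole list receives a {\em stack} of items $\{(2j,y),(2j+1,y)\}$. Here $-1\le y\le1$ for a pivot, $-1\le y<n$ for a leg of clause $n>0$, and $n<y\le1$ for a leg of clause $n<0$. In a selection without conflicts, the two columns of a stack alternate. Call the stack {\em true} if the right cells are selected in the odd rows, and {\em false} otherwise.

If entries $j,j+1$ belong to the same variable, add the item $\{(2j+1,y),(2j+2,y)\}$, where $y=-2$ if entry $j$ is a positive leg and $y=2$ otherwise. Both of its cells are blocked exactly when stack $j$ is true and stack $j+1$ is false. Finally, clause $n$ receives an item in row $n$, with one cell next to the end of each of its three stacks. We choose the column of this cell so that it is unblocked exactly when the stack is true, if $n>0$, or false, if $n<0$. There are no other conflicts, and the numbering of the clauses ensures that we have a board.

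A satisfying assignment yields a selection, by giving each stack the value of its variable. Conversely, in a selection without conflicts, a true positive leg forces its pivot to be true, and a false negative leg forces its pivot to be false. Hence the values of the pivots satisfy the formula. \qed

\medskip

We now construct a digraph $H$ from a board. An item with $k$ cells has its own {\em posts} $p_0,\dots,p_k$ and a {\em token} $e$. We identify its $i$-th cell from the left with the pair $\{p_{i-1},p_i\}$, so the posts of each row are ordered from left to right. Each post or token $s$ gives a lower vertex $s^-$ and an upper vertex $s^+$. The remaining vertices and the arcs are as follows.
\begin{itemize}
\item Each item has the arcs $p_0^-p_0^+$ and $p_k^-p_k^+$.
\item Each item has {\em inner arcs}. For $k=2$ they are $p_1^-p_1^+$, $p_1^-e^+$, $e^-e^+$. For $k=3$ they are all nine arcs from $\{p_1^-,p_2^-,e^-\}$ to $\{p_1^+,p_2^+,e^+\}$.
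\item If a cell $P$ conflicts with a cell $Q$ above it, then for each $p\in P,q\in Q$ there is a {\em corner} vertex $[p,q]$, with an arc from $p^+$ and an arc to $q^-$. A pair $p,q$ that arises from two conflicts gives only one corner.
\item Each $e^+$ has two new out-neighbours and each $e^-$ has two new in-neighbours, called its {\em pendants}.
\end{itemize}
Row $y$ gives three consecutive levels: the set $L_y^-$ of its lower vertices, the set $L_y^+$ of its upper vertices, and $J_y=N^+(L_y^+)\cup N^-(L_{y+1}^-)$. Thus $H$ is balanced. It has no isolated vertices, and its in- and out-degrees are at most four.

The four corners of a conflict will form a square ${\bf 2}\times{\bf 2}$. Selecting one of the two cells subdivides the square by two pendants. Selecting both would require the centre of ${\bf 3}\times{\bf 3}$, and $H$ has no vertex that can serve as this centre.

\begin{lemma}\label{yes}
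If the board is solvable, then $H$ has a lattice ordering that is a tower.
\end{lemma}

\pf Order both $L_y^-$ and $L_y^+$ from left to right, with each token between the posts of its selected cell. The inner arcs of an item join an interval of $L_y^-$ to the corresponding interval of $L_y^+$, and they form either a chain or the full product of these intervals. Hence the arcs from $L_y^-$ to $L_y^+$ form a sublattice.

Let $(P_1,Q_1),(P_2,Q_2),\dots$ be the conflicts between rows $y$ and $y+1$, from left to right. For a cell $P$, let $\bar P$ be the chain consisting of its posts and, if $P$ is selected, its token. The {\em block} $\bar P_i\times\bar Q_i$ is isomorphic to ${\bf 2}\times{\bf 2}$ or ${\bf 2}\times{\bf 3}$. Identify its pairs of posts with the corners, and the two pairs containing a token, if any, with the pendants of that token in $J_y$. Consecutive blocks are either disjoint, or the top of one is the bottom of the next. Place the blocks above one another in this order.

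Each remaining pendant in $J_y$ belongs to a token that lies before the first conflict, after the last, or between two consecutive conflicts. In the last case the two blocks are disjoint. Insert the pendant in the corresponding place. Arrange the pendants inserted in the same place in a chain that respects the order of each of the two rows.

This makes $J_y$ a tower in which incomparable elements lie in a common block. Consider the two partial maps taking a vertex of $J_y$ to its in-neighbour and to its out-neighbour. Both are monotone, and on each block each of them is a coordinate projection defined on a product of subchains. Therefore the arcs entering $J_y$ form a sublattice, and so do the arcs leaving $J_y$. The sum of all the levels is the required ordering. \qed

\begin{lemma}\label{no}
If $H$ has a lattice ordering, then the board is solvable.
\end{lemma}

\pf We proceed in three steps.

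\medskip\noindent
{\bf Step 1.} {\em On the front of an item, the posts form a monotone sequence.}

By symmetry, let the front be the upper side. The ordering is also a lattice ordering of the digraph $H'$ whose arcs are the pairs joined by a directed path of length two in $H$. We work in $H'$ and omit signs, using upper vertices in the row of the item and lower vertices in the next row. The arcs of $H'$ leaving the former posts, or entering the latter, are exactly the pairs $pq$ for which $[p,q]$ is a corner.

Let $\{a,b\},\{b,c\}$ be consecutive cells of the item, from left to right, conflicting with $Q,Q'$ respectively. Conflicts respect the left to right order, so the common in-neighbours of the two posts of $Q$ are exactly $a,b$. Those of $Q'$ are exactly $b,c$. By Lemma \ref{convex}, $b$ is comparable with both $a$ and $c$.

Suppose that $b$ is not between them, say $b<a$ and $b<c$. Take $q\in Q$, $q'\in Q'$, and let $w=q\vee q'$. Both $b$ and $a\vee c$ are in-neighbours of $w$, and hence so are $a$ and $c$, by Lemma \ref{convex}. Every out-neighbour of $a$ is in $Q$ or to its left, and every out-neighbour of $c$ is in $Q'$ or to its right. Thus $w$ is a common post of $Q$ and $Q'$, and its in-neighbourhood is $\{a,b,c\}$. This sublattice is a chain, say $b<a<c$. Now Lemma \ref{convex} makes $a$ a common in-neighbour of the posts of $Q'$, a contradiction.

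\medskip\noindent
{\bf Step 2.} {\em Each item has a cell whose posts enclose the token, in the lattice ordering, on every side on which the item has conflicts.}

Up to duality, $p_0<\dots<p_k$ on the front. The arc $p_0^-p_0^+$ is the only arc leaving $p_0^-$ and the only arc entering $p_0^+$. Taking its meet with an inner arc $uv$, we see that $p_0^-\le u$ if and only if $p_0^+\le v$. Dually, $u\le p_k^-$ if and only if $v\le p_k^+$. The inner arcs form a connected digraph, so all their ends lie strictly between the copies of $p_0$ and $p_k$ of the same sign.

The ends of either sign form a chain, since they are the sublattices $N^-(e^+)$ and $N^+(p_1^-)$, of size at most three. Thus on the front the token lies between the posts of one cell, and we select this cell. If $k=2$, then $p_1^-<e^-$ if and only if $p_1^+<e^+$, as otherwise the arcs $p_1^-p_1^+$ and $e^-e^+$ would yield the non-arc $e^-p_1^+$. Hence the same cell encloses the token on the other side.

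\medskip\noindent
{\bf Step 3.} {\em No two selected cells conflict.}

Suppose that the selected cell $\{p,\bar p\}$, with token $e$, conflicts with the selected cell $\{q,\bar q\}$ above it, with token $f$. Name the posts so that $p^+<e^+<\bar p^+$ and $q^-<f^-<\bar q^-$. Let $u=[\bar p,q]$ and $v=[p,\bar q]$. The vertex $u\wedge v$ has in-neighbour $p^+$ and out-neighbour $q^-$, so it is the corner $o=[p,q]$. Similarly, $u\vee v=[\bar p,\bar q]$. Take pendants $e_1$ of $e^+$ and $f_1$ of $f^-$, and put
$$a=(e_1\vee o)\wedge u,\qquad b=a\vee v,\qquad c=(f_1\vee o)\wedge v,\qquad d=c\vee u.$$
Applying the same operations to the in-neighbours shows that $a,b$ are pendants of $e^+$. Applying them to the out-neighbours shows that $c,d$ are pendants of $f^-$.

The vertex $z=a\vee c$ satisfies $a\le z\le b$ and $c\le z\le d$. It is not isolated, and by symmetry we may assume that it has an in-neighbour. By Lemma \ref{convex}, it is a pendant of $e^+$. There are only two of these, so $z=a$ or $z=b$. If $z=a$, then $o\le c\le u\wedge v$, whence $c=o$. If $z=b$, then $v\le d$, whence $d=u\vee v$. In both cases a pendant equals a corner, which is impossible. \qed

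\medskip

Theorem \ref{main} follows from Lemmas \ref{board}, \ref{yes} and \ref{no}.

\section{NP-completeness for Reflexive Graphs and Bigraphs}

Both remaining reductions use the following device. A {\em specification} on a set $B$ consists of two indexed families $(I_a)_{a\in A}$ and $(F_c)_{c\in C}$ of non-empty subsets of $B$, each including $B$ itself. A {\em realization} is a lattice order on $B$ in which every $I_a$ is an ideal and every $F_c$ is a filter. Note that if an ideal and a filter have exactly one common element, then it is the greatest element of the ideal and the least element of the filter.

Given a specification, let $G$ be the reflexive graph with the five {\em layers} $\{\alpha\},A,B,C,\{\omega\}$, in which $\{\alpha\}\cup A$, $B$ and $C\cup\{\omega\}$ are cliques, each $a\in A$ is joined to all of $I_a$, and each $c\in C$ to all of $F_c$. Let $G'$ be the bigraph formed by the arcs of $G$ from $X=\{\alpha\}\cup B\cup\{\omega\}$ to $Y=A\cup C$. If neither family repeats a set, then the twins of $G$, and of $G'$, are just the pairs of elements of $B$ that belong to the same sets.

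\begin{lemma}\label{spec}
\begin{enumerate}
\item In any lattice ordering of $G$ or $G'$, the set $B$ is a sublattice, and this sublattice or its dual is a realization.
\item Suppose that $A$ and $C$ are lattices with $I_{a\wedge a'}=I_a\cap I_{a'}$ and $F_{c\vee c'}=F_c\cap F_{c'}$. Then, for any realization on $B$, the sum of the five layers is a lattice ordering of both $G$ and $G'$.
\end{enumerate}
\end{lemma}

\pf Consider a lattice ordering of $G$. Lemma \ref{convex}, applied to the graph of pairs at distance at most $r$, shows that every ball of radius $r$ is an interval. If the least and greatest vertices were within distance three, then each of them would be within distance three of every vertex. Every ball of radius three would then contain both, and hence all vertices. But $\alpha,\omega$ are at distance four, and they are the only such pair. So, up to duality, $\alpha$ is least and $\omega$ is greatest.

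In a lattice ordering of $G'$, the set $X$ is a sublattice and each $N^-(y)$, $y\in Y$, is a proper interval of $X$. Hence the extreme elements of $X$ have no common neighbour, and again they must be $\alpha$ and $\omega$.

In both cases the neighbourhood of each $a\in A$ is an ideal, and that of each $c\in C$ is a filter, of $V(G)$ or of $X$ respectively. Taking $I_a=F_c=B$ shows that $B$ is an interval of this lattice, and the first claim follows.

For the second claim, let $R$ be the set of arcs of $G$ from one layer to the next. The hypotheses imply that $R$ is a sublattice. They also imply that an arc of $R$ remains in $R$ if its tail is raised, or its head is lowered, within its layer. Take arcs $xx',yy'$ of $G$. The vertices $x\wedge y$ and $x'\wedge y'$ lie in equal or consecutive layers, and in the first case they are adjacent. Otherwise we may assume that $x\wedge y$ and $x$ are in layer $i$, while $x'\wedge y'$, and hence $x'$, are in layer $i+1$. If $y$ is in layer $i$, then both arcs are in $R$. If not, then $x\wedge y=x$ and $x'\wedge y'\le x'$. Either way the meet is an arc, and joins are dual. The same order works for $G'$, since $X$ and $Y$ are sublattices. \qed

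\medskip\noindent
{\bf Proof of the second part of Theorem \ref{twin}:}
We reduce from the NP-complete problem of colouring a $3$-uniform hypergraph with two colours so that no edge is monochromatic \cite{lov}. Let $J$ consist of the vertices $w$ and their formal complements $\bar w$, with $\bar{\bar w}=w$. Below, $Z$ and $Z'$ range over the subsets of $J$ of size one or two, and we write $j$ for $\{j\}$ in subscripts.

A {\em gate} $\gamma$ has two sets $X_\gamma,Y_\gamma\subseteq J$, and its own elements $s_\gamma,t_\gamma$ and set $M_\gamma$ of {\em middles}. We use
\begin{itemize}
\item the {\em main gate}, with $X_\gamma=Y_\gamma=J$ and two middles $u,v$; we write $s$ for its $s_\gamma$;
\item for each $j\in J$, a gate with $X_\gamma=\{j\}$, $Y_\gamma=\{\bar j\}$ and no middle;
\item for each edge $w_1w_2w_3$, a gate with $X_\gamma=\{w_1,\bar w_2\}$, $Y_\gamma=\{w_2,\bar w_3\}$ and one middle.
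\end{itemize}
The set $B$ consists of the elements of the gates, together with $0$, $1$, elements $x_Z,y_Z$ for all $Z$, and elements $r_j$ for $j\in J$. The specified ideals are $\{0\}$, $B$ and the sets on the left below. The specified filters are $\{1\}$, $B$ and the sets on the right.
$$\begin{array}{ll}
\{0\}\cup\{x_{Z'}:Z'\subseteq Z\} & \{1\}\cup\{y_{Z'}:Z'\subseteq Z\}\\
\{0,x_j,r_j\} & \{1,y_j,r_j\}\\
\{0,s_\gamma\} & \{1,t_\gamma\}\\
\{0,s_\gamma,t_\gamma\}\cup M_\gamma\cup\{x_Z:Z\subseteq X_\gamma\}\qquad & \{1,s_\gamma,t_\gamma\}\cup M_\gamma\cup\{y_Z:Z\subseteq Y_\gamma\}
\end{array}$$
Both families are closed under intersection. Hence Lemma \ref{spec} applies, with $A$ the first family ordered by inclusion and $C$ the second ordered by reverse inclusion. The only two elements that belong to the same sets are $u$ and $v$. It remains to show that there is a realization if and only if the hypergraph is colourable.

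{\bf Assume first that there is a realization.} Each of $r_j,s_\gamma,t_\gamma$ is the only common element of a specified ideal and a specified filter, and so it generates both. In particular $x_j\le r_j\le y_j$. We claim that
\begin{equation}\label{gate}
\mbox{if $i\in X_\gamma$, $j\in Y_\gamma$ and $x_i\le y_j$, then $x_i\vee s_\gamma\in M_\gamma$ and $x_i\vee s_\gamma\le y_j$.}
\end{equation}
Indeed, this join lies below $y_j$ and in the interval $[s_\gamma,t_\gamma]=\{s_\gamma,t_\gamma\}\cup M_\gamma$, while $x_i\not\le s_\gamma$ and $t_\gamma\not\le y_j$.

Colour $j$ by $\phi(j)=x_j\vee s$. By (\ref{gate}), we have $\phi(j)\in\{u,v\}$ and $x_j\le\phi(j)\le y_j$. Thus $\phi(i)=\phi(j)$ implies $x_i\le y_j$. The gates without middles give $x_{\bar j}\not\le y_j$, so $j$ and $\bar j$ have different colours. If $\phi(i)\ne\phi(j)$, then $x_i\not\le y_j$, since otherwise $x_{\bar j}\le\phi(\bar j)=\phi(i)\le y_j$.

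Suppose that an edge is monochromatic, and let $\gamma$ be its gate. Then $X_\gamma$ and $Y_\gamma$ each contain both colours. By (\ref{gate}), the only middle of $\gamma$ lies above both $x_i$, $i\in X_\gamma$, and below both $y_j$, $j\in Y_\gamma$. This gives $x_i\le y_j$ for some $i,j$ of different colours, a contradiction.

{\bf Assume now that there is a colouring.} Give $\bar w$ the colour opposite to that of $w$, and give $u,v$ different colours. In the gate of an edge, at least one of $X_\gamma,Y_\gamma$ is monochromatic, and we give the middle the colour of such a set. Then in every gate, each colour that occurs in both $X_\gamma$ and $Y_\gamma$ is the colour of exactly one middle. Let $0$ be least and $1$ greatest, and let the other strict relations be
\begin{itemize}
\item $x_{Z'}<x_Z$ and $y_Z<y_{Z'}$ for $Z'\subsetneq Z$, and $x_j<r_j<y_j$;
\item $x_Z<y_{Z'}$ if $Z\cup Z'$ is monochromatic;
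\item $s_\gamma<t_\gamma$, and $s_\gamma<m<t_\gamma$ for $m\in M_\gamma$;
\item $x_Z<t_\gamma$ for $Z\subseteq X_\gamma$, and $x_Z<m$ if moreover all of $Z$ has the colour of $m\in M_\gamma$;
\item $s_\gamma<y_Z$ for $Z\subseteq Y_\gamma$, and $m<y_Z$ if moreover all of $Z$ has the colour of $m\in M_\gamma$.
\end{itemize}
This is a partial order in which the specified sets have the form $\dn z$ and $\up z$ respectively. Note that $x_{\{i,j\}}$ is the least upper bound of $x_i,x_j$, and $y_{\{i,j\}}$ is the greatest lower bound of $y_i,y_j$. To see that we have a lattice, we show that the set $\Lambda$ of common lower bounds of two incomparable elements $z,z'$ has a greatest element.

{\bf Case 1.} One of $z,z'$ is an $x_Z$, an $r_j$ or an $s_\gamma$. Then $\Lambda$ is a chain or has the form $\dn x_{\{i,j\}}$.

{\bf Case 2.} We have $z=y_Z$ and $z'=y_{Z'}$. If $|Z\cup Z'|=2$, the meet is $y_{Z\cup Z'}$. Otherwise the main gate is the only gate meeting $\Lambda$. The meet is then $u$ or $v$ if $Z\cup Z'$ is monochromatic, and $s$ if it is not.

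In the remaining cases we may assume that $z\in M_\gamma\cup\{t_\gamma\}$, and that $z'$ belongs to a gate or is some $y_Z$.

{\bf Case 3.} We have $s_\gamma\not\le z'$. Then $\Lambda$ contains only $0$ and elements $x_Z$. Since $s$ is below every $y_Z$, one of $z,z'$ is in a gate other than the main one. So $\Lambda$ contains at most two elements $x_i$, and it has a greatest element.

{\bf Case 4.} We have $s_\gamma\le z'$. Then either $\{z,z'\}=\{u,v\}$ and the meet is $s$, or $z'=y_Z$ with $Z\subseteq Y_\gamma$. In the latter case, if some $x_i$ is in $\Lambda$, then $i\in X_\gamma$ and all of $Z$ has the colour of $i$. The middle of $\gamma$ with this colour is then the meet. If no $x_i$ is in $\Lambda$, then $\Lambda$ consists of $0$, $s_\gamma$ and at most one middle, and is a chain. \qed

\medskip

It follows that, unless P = NP, the algorithm for twin-free graphs has no extension to all twin-free digraphs.

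\begin{corollary}
The existence of a lattice ordering is NP-complete for twin-free balanced digraphs with three levels.
\end{corollary}

\pf Take the bigraph $G'$ of the last proof, and add a copy $X'$ of $X$, with an arc from each new vertex to its original. The resulting digraph has no twins. In any of its lattice orderings, $X$ and $Y$ are sublattices, being the sets of middle vertices and of last vertices of directed paths of length two. Their sum is a lattice ordering of $G'$. Conversely, given a lattice ordering of $G'$, order $X'$ like $X$ and take the sum of $X',X,Y$. \qed

\medskip\noindent
{\bf Proof of Theorem \ref{dist}:}
We reduce from 3-SAT. Given a formula with variables $1,\dots,n$ and $m$ clauses of three literals each, let $N=mn$. Introduce variables $\xi_{k,j}$ for $1\le k\le3$ and $1\le j\le N$, and call $k$ the {\em track} of $\xi_{k,j}$. We form seven families of clauses. Six of them consist of the implications, one family for each direction, that express
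$$\xi_{1,j}=\xi_{2,j}\quad(j\le N),\qquad \xi_{2,j}=\xi_{3,j}\quad(j\le N),\qquad \xi_{3,j}=\xi_{1,j+n}\quad(j\le N-n).$$
The seventh consists of the original clauses, where a variable $i$ in position $k$ of clause $r$ is replaced by $\xi_{k,(r-1)n+i}$. The new formula is satisfiable if and only if the old one is. Each clause has at most one variable from each track. The clauses of a family use the same tracks, and they form a chain along which the subscripts $j$ strictly increase in each track. In particular, they have no variables in common.

Let $Z$ be the tower of $N$ squares, with elements $z_{j-1}<w_j^0,w_j^1<z_j$ for $1\le j\le N$. Let $E={\bf 7}\times{\bf 7}$, and fix an antichain $e_1,\dots,e_7$ in $E$. Put
$$B=Z^3\times E,\qquad D=\{z_0,\dots,z_N\}^3\times E.$$
In the rest of the proof, $\le$, $\dn$ and $\up$ refer to the product order.

For a clause $\kappa$ of family $f$ and an assignment $\phi$, define $t_\kappa,s_\kappa^\phi\in B$ as follows. Both have last coordinate $e_f$. If $\kappa$ contains the literal asserting $\xi_{k,j}=\epsilon$, their $k$-th coordinates are $w_j^\epsilon$ and $w_j^{1-\phi(\xi_{k,j})}$ respectively. If $\kappa$ does not use track $k$, they are $z_N$ and $z_0$ respectively. Thus
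\begin{equation}\label{false}
s_\kappa^\phi\le t_\kappa \iff \phi \mbox{ falsifies } \kappa.
\end{equation}
For each $e\in E$ fix an assignment $\psi_e$, in such a way that $\psi_{e_f}$ satisfies family $f$. This is easy, as the clauses of a family have disjoint sets of variables. Let
$$F_\kappa=\{x\in B: x\ge s_\kappa^{\psi_e},\mbox{ where $e$ is the last coordinate of $x$}\}.$$
An element of $F_\kappa\cap\dn t_\kappa$ would have last coordinate $e_f$, so this intersection is empty by (\ref{false}).

We want the sets $\dn d$ ($d\in D$) and $\dn t_\kappa$ to be ideals, and the sets $\up d$ and $F_\kappa$ to be filters. Let $A$ be the product of $D$ and the seven chains of clauses, each with a new top element. For $a=(d,\kappa_1,\dots,\kappa_7)$, let $I_a=\dn d\cap\bigcap_f\dn t_{\kappa_f}$, where the new elements contribute the set $B$. Define $C$ and $F_c=\up d\cap\bigcap_f F_{\kappa_f}$ in the same way, using new bottom elements. Every $I_a$ contains the bottom of $B$, and every $F_c$ contains the top. Along each family the sets $\dn t_\kappa$ increase and the sets $F_\kappa$ decrease. Hence $A$ and $C$ satisfy the hypothesis of Lemma \ref{spec}, and they are distributive lattices of polynomial size. It therefore suffices to prove the next two claims.

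{\bf A satisfying assignment $\phi$ yields a distributive realization.} We show that some permutation of $B$ preserves each of the sets $\dn d,\up d,\dn t_\kappa$, and takes each $F_\kappa$ onto $\up s_\kappa^\phi$. Pulling back the product order along this permutation gives the realization.

We treat each slice $Z^3\times\{e\}$ separately. On it $F_\kappa$ agrees with $\up s_\kappa^\psi$, where $\psi=\psi_e$. By inclusion and exclusion, it is enough to show that, for all $d,d'\in D$ and all sets $S,T$ of clauses, the set
$$(Z^3\times\{e\})\cap\up d\cap\dn d'\cap\bigcap_{\kappa\in S}\up s_\kappa^\theta\cap\bigcap_{\lambda\in T}\dn t_\lambda$$
has the same size for $\theta=\psi$ as for $\theta=\phi$.

Suppose that some $\kappa\in S$ and $\lambda\in T$, from families $f$ and $g$, share a variable. If the set is non-empty, then $e_f\le e\le e_g$. Hence $f=g$, $e=e_f$ and $\kappa=\lambda$. Both $\psi$ and $\phi$ then satisfy $\kappa$, contrary to (\ref{false}). So both sets are empty.

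Otherwise, exchange $w_j^0$ and $w_j^1$ in coordinate $k$ for each variable $\xi_{k,j}$ that occurs in $S$ and on which $\psi,\phi$ differ. This automorphism of $B$ preserves the slice, fixes $d,d'$ and all $t_\lambda$, $\lambda\in T$, and takes $s_\kappa^\psi$ to $s_\kappa^\phi$ for all $\kappa\in S$. Again the sizes agree.

{\bf A modular realization yields a satisfying assignment.} Denote the realization by $\sqsubseteq$, and its operations by $\sqcap,\sqcup$. Since $\dn d\cap\up d=\{d\}$, the orders $\sqsubseteq$ and $\le$ agree on all pairs involving an element of $D$. In particular, meets and joins of elements of $D$ are unchanged.

For $1\le k\le4$, let $a_k\in D$ be greatest in coordinate $k$ and least in the others, and let $b_k\in D$ be least in coordinate $k$ and greatest in the others. We identify $\dn a_k$, as a set, with the $k$-th factor of $B$. If $x_k\in\dn a_k$ for all $k$, then modularity gives
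$$(x_1\sqcup x_2\sqcup x_3\sqcup x_4)\sqcap a_k=x_k.$$
These joins are therefore distinct, and by counting they exhaust $B$. It follows that $x\sqsubseteq y$ if and only if $x\sqcap a_k\sqsubseteq y\sqcap a_k$ for all $k$, and that $x\sqcap a_k=(x\sqcup b_k)\sqcap a_k$ for all $x$. Also, by modularity, $y\mapsto y\sqcap a_k$ is a $\sqsubseteq$-isomorphism from $\up b_k$ to $\dn a_k$.

Let $\kappa$ be a clause of family $f$. Let $\tau_\kappa$ be the $\sqsubseteq$-greatest element of $\dn t_\kappa$, and $\sigma_\kappa$ the $\sqsubseteq$-least element of $F_\kappa$. Then $\tau_\kappa\sqcap a_k$ is the $\sqsubseteq$-greatest element of $\dn t_\kappa\cap\dn a_k$, and this is the $k$-th coordinate of $t_\kappa$. Indeed, either that coordinate is in $D$, or it is some $w_j^\epsilon$ and all other elements of the set lie below $z_{j-1}$.

Similarly, $\sigma_\kappa\sqcup b_k$ is the $\sqsubseteq$-least element of $F_\kappa\cap\up b_k$. For $k=4$ this set is $\up(z_N,z_N,z_N,e_f)$, so $\sigma_\kappa\sqcap a_4=e_f$. If $\kappa$ contains the variable $\xi_{k,j}$, the set consists of the elements of $\up b_k$ whose $k$-th coordinate is at least $w_j^{1-\psi_e(\xi_{k,j})}$, where $e$ is the top of $E$. It depends only on the variable, and it lies strictly between $\up(z_j\vee b_k)$ and $\up(z_{j-1}\vee b_k)$. Consequently $\sigma_\kappa\sqcap a_k$ depends only on the variable, and lies strictly between $z_{j-1}$ and $z_j$. We may thus define an assignment $\phi$ by
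$$\sigma_\kappa\sqcap a_k=w_j^{1-\phi(\xi_{k,j})}.$$
If $\phi$ falsified $\kappa$, we would have $\sigma_\kappa\sqcap a_k\sqsubseteq\tau_\kappa\sqcap a_k$ for all four $k$, and hence $\sigma_\kappa\sqsubseteq\tau_\kappa$. This is impossible, because $F_\kappa\cap\dn t_\kappa$ is empty. Thus $\phi$ satisfies the formula. \qed

\end{document}
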